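# One Hopfield Layer is a Universal Computer

Claude

*Autonomous unpublished manuscript*

## Abstract

The update rule of the modern Hopfield network is a single attention head whose keys equal its values. It decreases an energy, it always converges, and near a well separated pattern it is essentially finished after one step. We show that repeating it gives a universal computer. A network with $3n$ plus logarithmically many fixed patterns runs any recurrent network of $n$ exponential neurons, at one update per step. It needs no value matrix, feed-forward block, skip connection or external clock. Consequently, deciding which pattern a query retrieves is PSPACE-hard, even if all patterns lie on a sphere and all of them are stored. At unrestricted precision, two further phenomena appear. First, $\Theta(k)$ patterns are necessary and sufficient to place any two disjoint compact subsets of $\mathbb R^k$ into the basins of two stored patterns. Second, for one fixed network with integer patterns, it is undecidable whether a given polytope of queries meets the basin of a fixed energy minimum.

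## 1 Introduction

Recurrent networks can simulate Turing machines (Siegelmann & Sontag, 1995). So can transformers with a growing context (Pérez et al., 2021; Yin & Gao, 2026), and looped transformers can execute programs (Giannou et al., 2023). These constructions use separate keys and values, several layers, or feed-forward blocks.

Ramsauer et al. (2021) isolated a much smaller object: attention over a fixed set of patterns that serve as both keys and values. They identified it as the update rule of a Hopfield network. They proposed it as a replacement for pooling, fully connected and LSTM layers, with the option of several updates per layer.

Existing theory suggests that this object computes very little. Every trajectory decreases an energy and converges (Ramsauer et al., 2021; Villatoro, 2026). A constant number of Hopfield layers lies in the circuit class $\mathsf{TC}^0$, and Cao et al. (2024) add a chain of thought to get past that limit. Beise & Dias Da Cruz (2020) ask what the basins of attraction can look like.

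**Contribution of this work:** (i) a real-time simulation of recurrent networks by one modern Hopfield network, (ii) the computational complexity of retrieval, (iii) basins of arbitrary shape from an optimal order of patterns, and (iv) the undecidability of reaching an energy minimum.

The closest results concern classical Hopfield networks. With hidden units they simulate polynomial-space computations (Orponen, 1996), with linear overhead (Šíma et al., 2000) and also in continuous time (Šíma & Orponen, 2003). From these works we take the plan of letting a strong clock drive a weak computation. Their networks have freely chosen symmetric weights and one saturating nonlinearity per neuron. The modern network has only one softmax, and we simulate real-valued states without slowdown. Among clustering iterations, a related hardness result is known for $k$-means (Roughgarden & Wang, 2016).

Several other tools have precedents:

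- Geometric scaling weakens the feedback in a symmetric network (Xie & Seung, 2003).
- An auxiliary token can control the softmax denominator (Giannou et al., 2023; Huben & Morris, 2023).
- Our clock uses the Chebyshev chain of Nesterov (see Gürbüzbalaban & Overton, 2012).
- For (iii) we use shifted grids (Kolmogorov, 1957) and bit extraction (Bartlett et al., 1998). Zhang et al. (2023) obtained fixed-size approximation by iterating an unconstrained ReLU network.
- For (iv) we penalize non-integer values, following Richardson (1968). Karimov et al. (2024) reduce Hilbert's tenth problem to repeated reachability in linear systems. Graça & Zhong (2015) construct a non-computable basin for an analytic system that need not decrease an energy.

## 2 Modern Hopfield Nets with Multiple Updates

**Energy and update rule.** Let $X=(x_1,\dots,x_N)$ be patterns in $\mathbb R^d$, with largest norm $M$. The energy and the update rule are

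$$E(\xi)=-\frac1\beta\log\Big(\frac1N\sum_i e^{\beta x_i^T\xi}\Big)+\frac12\|\xi\|^2+\frac12M^2,\qquad \xi^{t+1}=f(\xi^t)=X\,\mathrm{softmax}(\beta X^T\xi^t).$$

Rescaling the patterns and the query changes $\beta$ at will, so we take $\beta=1$ except in Theorem 4. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

**Definition 1 (Well Stored and Retrieved).** The pattern $x_i$ is *well stored* if

$$\sum_{j\ne i}\exp\big(2\|x_i-x_j\|-(x_i-x_j)^Tx_i\big)\le10^{-3}.\tag{1}$$

A query *retrieves* a well stored pattern if its trajectory enters the unit ball around that pattern.

Put $\rho_j=\|x_i-x_j\|$. On this ball the softmax weights satisfy $p_j\le\exp(\rho_j-(x_i-x_j)^Tx_i)$. The distance $\|f(\xi)-x_i\|$ is at most $\sum_jp_j\rho_j$. The Jacobian of $f$ is the covariance of the patterns under $p$, so its norm is at most $\sum_jp_j\rho_j^2$. By (1), both sums are at most $10^{-3}$. Thus the whole ball converges to one fixed point next to $x_i$, as in the definition of Ramsauer et al.

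**Recurrent networks run in real time.** An *exponential network* with $n$ neurons is a map

$$G(h)=\sum_{i=1}^n v_i\exp(k_i^Th+b_i),\qquad h,k_i,v_i\in\mathbb R^n.$$

Its keys $k_i$ and values $v_i$ are unrelated, so it need not have an energy. Section 3 reduces other activations to this one. Given a bound $B$, we call $h$ *admissible* if $|h|$ and all $n$ activations are at most $B$.

**Theorem 1 (Real-Time Simulation).** *Let $B,T\ge2$, $0<\varepsilon<1$ and $U=nBT/\varepsilon$. Let $G$ be an exponential network whose parameters have absolute value at most $B$. There are a modern Hopfield network with*

$$N,\ d\ \le\ 3n+O(\log U),$$

*an affine map $h\mapsto\xi^0$, and linear maps $W_0,W_1,W_2$ with the following property. The readouts $h_t=W_{t\bmod3}\,\xi^t$ satisfy $h_0=h$ and*

$$|h_{t+1}-G(h_t)|\le\varepsilon$$

*for every $t<T$ such that $h_0,\dots,h_t$ are admissible. In all these updates, one and the same pattern has softmax weight at least $1-\varepsilon$.*

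*The estimates survive rounding of the patterns, the query and all arithmetic to $O(\log^2U)$ bits. In a second variant, $N\le3n+O(T)$, $d\le3n+O(1)$, and $O(\log U)$ bits suffice.*

The proof is in Appendix A.3.

**Complexity of retrieval.** An instance of the *retrieval problem* consists of rational patterns, two well stored patterns $x_+,x_-$ among them, and a rational query that is promised to retrieve one of the two. The task is to say which.

**Theorem 2 (Retrieval is Hard).**

*(a) The retrieval problem is PSPACE-hard. It is PSPACE-complete if updates are rounded to a number of bits given in unary.*

*(b) It is P-complete if a bound on the number of updates is given in unary.*

*(c) For the exact update, both hardness results hold even if all patterns have the same norm and all are well stored. In case (b), these instances have polynomially bounded norms and tolerate an inverse-polynomial error in every update.*

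The proof is in Appendix A.3. For patterns of equal norm, $f$ is the Gaussian mean shift map of their kernel density estimate. Part (c) therefore also applies to that algorithm.

**Basins of attraction have arbitrary shapes.** If precision and time are unrestricted, the number of patterns does not limit the complexity of a decision boundary.

**Theorem 3 (Arbitrary Basins).** *There is an absolute constant $C$ with the following property. For any disjoint compact sets $A_+,A_-\subset\mathbb R^k$, there are a modern Hopfield network with $N,d\le Ck$ and an affine map $\iota:\mathbb R^k\to\mathbb R^d$ such that every query in $\iota(A_\pm)$ retrieves $x_\pm$. For some pairs of sets, at least $k+1$ patterns are necessary.*

The proof is in Appendix A.4.

**Reaching an energy minimum is undecidable.** In Theorems 1–3 the patterns depend on the task. In the last theorem they are fixed once and for all.

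**Theorem 4 (Undecidability).** *There is a modern Hopfield network with integer patterns (repetitions allowed) and rational $\beta$ that has an attracting fixed point $\xi^+$ with the following property. No algorithm decides, given a rational polytope, whether it contains a query whose trajectory converges to $\xi^+$.*

The proof is in Appendix A.5.

## 3 Consequences for Hopfield Layers in Deep Learning

**Replacing other layers.** By the Weierstrass theorem, a continuous activation on a bounded interval is uniformly approximated by a linear combination of $m$ exponentials. Here $m$ and the coefficients depend only on the activation, the interval and the accuracy. Products reduce to squares, and division away from zero reduces to a product and a continuous activation.

Theorem 1 therefore covers multilayer perceptrons, LSTMs and transformers on bounded inputs of fixed length. Each neuron costs $3m$ patterns, and each level of neurons costs one update. Only an affine input map and a linear output map remain outside the Hopfield iteration.

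**The energy costs precision.** The proof of convergence by Ramsauer et al. gives

$$E(\xi^t)-E(\xi^{t+1})\ge\tfrac12\|\xi^{t+1}-\xi^t\|^2,$$

and $0\le E\le2M^2$ after the first update. Hence $\sum_{t\ge1}\|\xi^{t+1}-\xi^t\|^2\le4M^2$. If the readout moves by a constant every three updates, for $T$ updates, then $M\|W_0\|=\Omega(\sqrt T)$. The logarithmic number of fixed-point bits in the second variant of Theorem 1 thus has the optimal order in $T$.

**Softmax weights do not reveal the computation.** Ramsauer et al. classify heads by the number of patterns that carry 90% of the softmax weight. In Theorem 1 with $\varepsilon<0.1$, this number is one, and the pattern never changes. The entire computation takes place in what appears to be a small retrieval error.

**Learning and verification.** For a bounded number of updates, Hopfield layers of fixed size with a threshold readout have finite VC dimension (Karpinski & Macintyre, 1997). When run to convergence, layers of one absolute size shatter every finite subset of $\mathbb R$, by Theorem 3. By Theorem 4, no procedure can always determine whether a polytope of inputs avoids a given output.

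**Limitations.** All patterns are designed, and we make no claim about random or trained ones. Theorems 3 and 4 need unbounded precision, and their queries lie in proper affine subspaces. We do not know whether $O(\log U)$ additional patterns and $O(\log U)$ bits can be achieved together in Theorem 1.

**Conclusion.** Tying keys to values and descending an energy do not restrict what iterated attention can compute in a prescribed number of steps. They cost at most a factor of three in size, a logarithmic number of clock patterns, and polylogarithmic precision.

## A Appendix

Section A.1 embeds hierarchical systems into a Hopfield network, and Section A.2 builds a clock. Section A.3 proves Theorems 1 and 2, and Section A.4 proves Theorem 3. Section A.5 proves Theorem 4 and can be read on its own.

### A.1 Cascades Inside a Hopfield Network

**Definition A1 (Cascade).** The state $u=(u_1,\dots,u_D)$ of a *cascade* has $D$ blocks. Block $j$ owns a finite set $I_j$ of *terms* $\exp(a_i^Tu+b_i)$, where $a_i$ vanishes on all later blocks. Writing $a_{i,j}$ for block $j$ of $a_i$, the update is

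$$F(u)_j=\sum_{i\in I_j}a_{i,j}\exp(a_i^Tu+b_i).$$

A *bound* is a number $\Lambda\ge100$ that is at least the number of variables, the number of terms, and all $|a_i|$ and $|b_i|$. A state is *tame* if no term exceeds $\Lambda$.

Fix a cascade, a bound $\Lambda$, and an output coordinate $u_o$. Put

$$\alpha=\Lambda^{-4},\qquad K=\alpha^{-2D},\qquad H=K^2,\qquad \tilde b_i=b_i+2j\log\alpha\quad(i\in I_j).$$

Then $|\tilde b_i|\le\Lambda^2$. Let $A$ be the diagonal matrix that multiplies block $j$ by $\alpha^j$. We use the patterns

$$x_0=(0,H),\qquad x_i=\Big(A^{-1}a_i,\ H+\frac{\tilde b_i}H\Big),\qquad x_\pm=\Big(\pm KA^{-1}e_o,\ H-\frac K{2H}\Big).$$

A state $\xi=(Au,H+\zeta)$ with $|\zeta|\le1$ *represents* $u$. If no output is needed, we omit $x_\pm$ and the conditions on $u_o$ below.

**Lemma A1.** *The patterns $x_\pm$ are well stored. Let $\xi$ represent a tame state $u$, and let $|\xi'-f(\xi)|\le\alpha^{D+1}$.*

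*(a) If $|u_o|\le1/3$, then $\xi'$ represents a state $u'$ with $|u'-F(u)|\le1/\Lambda$. Moreover, $x_0$ has softmax weight at least $1-1/\Lambda$.*

*(b) If $\pm u_o\ge2/3$, then $\xi'$ lies in the unit ball around $x_\pm$.*

*Both parts remain true if the logits of $x_\pm$ are shifted by at most $K/50$.*

*Proof.* Relative to $x_0$, the logits are

$$(x_i-x_0)^T\xi=a_i^Tu+\tilde b_i+\frac{\tilde b_i\zeta}H,\qquad (x_\pm-x_0)^T\xi=K\Big(\pm u_o-\frac12-\frac\zeta{2H}\Big).$$

(a) The relative logits of $x_\pm$ are at most $-K/7$, also after the shift. By tameness, the relative weights of all patterns other than $x_0$ sum to at most $3\alpha^2\Lambda^2$. This proves the claim about $x_0$. It also gives

$$p_i=\alpha^{2l}\exp(a_i^Tu+b_i)(1+\delta_i),\qquad|\delta_i|\le4\alpha^2\Lambda^2\qquad(i\in I_l).$$

Apart from the contribution of $x_\pm$, block $j$ of the state represented by $f(\xi)$ is $\alpha^{-2j}\sum_ip_ia_{i,j}$. The contributions are as follows.

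- Terms of earlier blocks contribute zero.
- Terms of block $j$ contribute $F(u)_j$, up to an error $4\alpha^2\Lambda^5$.
- Terms of later blocks contribute at most $2\alpha^2\Lambda^3$.
- The patterns $x_\pm$ contribute at most $2K^2e^{-K/7}$.

Passing to $\xi'$ adds at most $\alpha$. The total error is below $1/\Lambda$. The last coordinate of $\xi'$ differs from $H$ by at most $K/H+\alpha\le1$.

(b) The relative weight of $x_\pm$ is at least $e^{K/7}$, and all other relative weights sum to at most $2$. The pattern set has diameter at most $K^2$. Hence $\|f(\xi)-x_\pm\|\le2K^2e^{-K/7}$, which gives (b).

Finally, let $K'=\|KA^{-1}e_o\|\ge K/\alpha$. All patterns other than $x_\pm$ are within distance $K$ of $x_0$. Thus every pattern $x\ne x_+$ satisfies $\|x_+-x\|\le2K'$ and

$$(x_+-x)^Tx_+\ge K'^2-K'K-K\ge K'^2/2.$$

This implies (1) for $x_+$. The argument for $x_-$ is the same. ∎

For initial states with $|u|\le\Lambda$, all patterns and states have size $\Lambda^{O(D)}$. In this range, $f$ is $\Lambda^{O(D)}$-Lipschitz jointly in $X$ and $\xi$. The error allowed in Lemma A1 therefore covers rounding to $O(D\log\Lambda)$ bits. The margin in (1) covers this rounding as well.

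### A.2 Triangular Systems and a Clock

A *triangular system* has scalar variables arranged in levels. The new value of a variable $y$ is a sum of expressions

$$c\,e^{\ell},\qquad c\,y_1,\qquad c\,y_1y_2,$$

and possibly one self-loop $e^{\ell}y$. Here $y_1,y_2$ are variables of lower levels, and each $\ell$ is an affine function of such variables. The *size* counts variables and expressions, and the *depth* counts levels. A state is *$B$-bounded* if all variables and all $e^\ell$ have absolute value at most $B$.

**Lemma A2.** *Let $B\ge2$ bound the size and all coefficients of a triangular system, and let $0<\delta<1$. There is a cascade with the levels as blocks, at most four terms per expression, and bound $(B/\delta)^{O(1)}$. Every $B$-bounded state is tame, and on such states the two updates differ by at most $\delta$.*

*Proof.* Replace each factor $y_1,y_2$ by $(e^{\eta y_1}-1)/\eta$, respectively $(e^{\eta y_2}-1)/\eta$, and expand. Apart from self-loops, this leaves only expressions $ce^\ell$ with $|c|\le B\eta^{-2}$.

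For such an expression in the update of $y$, use the term $\eta^{-5}\exp(\ell+\eta^5cy)$. It contributes $ce^\ell\exp(\eta^5cy)$. For a self-loop, use the two terms $\frac12\eta^{-2}\exp(\ell\pm\eta y)$. They contribute $e^\ell\sinh(\eta y)/\eta$.

For small $\eta$ the total error is at most $\eta B^{O(1)}$. Take $\eta=\delta B^{-C}$ with a sufficiently large absolute constant $C$. ∎

**Lemma A3 (Clock).** *Let $T\ge2$ and $0<\delta<1/2$. There are a triangular system with coefficients of size $(T/\delta)^{O(1)}$, an initial state, and a tolerance $\delta'=(\delta/T)^{O(1)}$ with the following property. If the initial state and every update have error at most $\delta'$, then up to time $T$ the state is $(T/\delta)^{O(1)}$-bounded, and three of its variables satisfy*

$$\Big|\chi_p(t)-\cos\frac{2\pi(t-p)}3\Big|\le\delta\qquad(p=0,1,2).$$

*The system can have size and depth $O(\log(T/\delta))$. Alternatively, it can have size $O(T)$ and $O(1)$ variables.*

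*Proof.* We construct $\chi_0$ and add the delays $\chi_1'=\chi_0$ and $\chi_2'=\chi_1$, both started at $-1/2$.

• *Logarithmic size.* Let $m\ge2$ and $\theta=2\pi/(3\cdot2^m)$. Set

$$y_0'=y_0+\theta,\qquad y_j'=2y_{j-1}^2-1\quad(1\le j\le m),\qquad\chi_0=y_m.$$

If $\theta(T+m)\le1/2$, an exact solution up to time $T$ is

$$y_j(t)=\cos\big(2^j\arccos(\theta(t+m-j))\big).$$

Since $2^m\pi/2$ is a multiple of $2\pi$,

$$y_m(t)=\cos(2^m\arcsin\theta t)=\cos(2\pi t/3)+O(T^34^{-m}).$$

So some $m=O(\log(T/\delta))$ gives accuracy $\delta/2$. Under perturbations, the error in $y_0$ is at most $(T+1)\delta'$. The map $2y^2-1$ multiplies errors below $1/2$ by at most $5$. Hence the error in $y_j$ is at most $6^j(T+1)\delta'$, and $6^m=(T/\delta)^{O(1)}$.

• *Few variables.* With $\mu=\log(4T/\delta)$, set

$$y_0'=y_0+1,\qquad y_1'=y_0,\qquad y_2'=y_0^2,\qquad \chi_0'=\sum_{j=0}^T\cos\frac{2\pi j}3\;e^{-\mu(y_2-2jy_1+j^2)}.$$

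Start at $(y_0,y_1,y_2,\chi_0)=(2,1,1,1)$. The exponents at time $t$ are $-\mu(t+1-j)^2$, so $\chi_0(t+1)$ has accuracy $\delta/4$. Perturbations change these exponents by $O(\mu T^2\delta')$. ∎

### A.3 Real-Time Simulation and Complexity

**Proof of Theorem 1.** Turn the clock into a cascade by Lemma A2, with error $\delta'/2$. Append one block consisting of three buffers $h^0,h^1,h^2\in\mathbb R^n$, indexed modulo $3$. Give this block the $3n$ terms

$$\exp\big(k_i^Th^p+v_i^Th^{p+1}+b_i+\gamma(\chi_p-1)\big),\qquad p=0,1,2,\quad1\le i\le n.\tag{2}$$

Here $\gamma=7n^2B^3+\log(4nB/\delta)$ and $\delta=U^{-C}$, with $C$ a large absolute constant. Choose a bound $\Lambda=U^{O(1)}$ so large that the clock states are tame and $\Lambda\ge\max(2B,2/\delta,2/\delta')$. Apply Lemma A1, starting with $h^0=h$ and $h^1=h^2=0$.

We claim that at time $t\equiv p\pmod3$,

$$|h^{p+1}|\le\delta,\qquad|h^{p+2}|\le3nB^2.\tag{3}$$

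This holds at $t=0$. Assume it holds at time $t$, and that $h_t:=h^p$ is admissible.

The terms (2) of phase $p$ equal the activations of $G$ at $h_t$, up to factors $\exp(\pm(nB+\gamma)\delta)$. For the other two phases, $\chi-1\le-1$, so their exponents are at most $7n^2B^3-\gamma$. Together these other terms contribute at most $\delta/2$ to each coordinate.

The state is therefore tame, and Lemma A1(a) gives the following.

- Buffer $p+1$ receives $G(h_t)$, up to an error $2nB^2(nB+\gamma)\delta+\delta\le\varepsilon$.
- Buffer $p$ receives a vector of size at most $2nB^2+\delta\le3nB^2$.
- Buffer $p+2$ occurs in no term of phase $p$, so it receives a vector of size at most $\delta$.
- The clock is updated with error at most $\delta'$.

This proves (3) at time $t+1$, together with the asserted estimate. The map $W_p$ extracts buffer $p$ and undoes its scaling. The two clocks give $D=O(\log U)$ and $D=O(1)$ respectively. The bounds on size and precision follow. ∎

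**Proof of Theorem 2.**

• *Machines as exponential networks.* Fix a one-tape Turing machine that uses space $s$ and halts within $T_0$ steps. Let it remain on its first cell after halting. Encode each cell, including the possible presence and state of the head, by a constant number of bits. Each new bit is then a function of a constant number of old bits, drawn from a fixed finite list of rules.

Compose the multilinear extension of each rule with $x\mapsto3x^2-2x^3$. This polynomial fixes $0$ and $1$ and has zero derivative there. For a small constant $\delta_0<1/10$, input errors $\delta_0$ therefore produce output errors at most $\delta_0/3$. Approximate each resulting polynomial within $\delta_0/3$ by a fixed linear combination of exponentials, for inputs in $[-1,2]$.

Add an output coordinate, started at zero, that receives the accepting bit minus the rejecting bit, approximated in the same way. No neuron reads this coordinate. We obtain an exponential network with $n=O(s)$ and $B=O(1)$. Under errors $\varepsilon=\delta_0/3$ per step, all its bits stay within $\delta_0$ of the machine's bits.

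• *Parts (a) and (b).* Apply the preceding construction with $T=T_0+5$. Let $u_o$ be the output coordinate of buffer $0$, and include $x_\pm$.

Since no neuron reads the output, $|u_o|\le\delta$ at times not divisible by $3$. At the other times, $u_o$ is within $1/3$ of the simulated output. Thus Lemma A1(a) applies until, at most three steps after the machine halts, Lemma A1(b) delivers the answer.

For a polynomial-space machine, $\log T$ is polynomial. The first variant then has polynomial size and is computable in polynomial time. This proves PSPACE-hardness, with or without rounding. Rounded updates can be iterated in polynomial space, which gives completeness.

For a polynomial-time machine, the second variant has logarithmic precision and is computable in logarithmic space. This proves P-hardness. Conversely, $f$ is $M^2$-Lipschitz, so polynomially many exact updates can be tracked in polynomial time.

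• *Part (c).* Put $R=10\lceil M+N\rceil$, and let $1\le J\le4R^2$. Replace each $x_i\ne x_\pm$ by the $2J$ patterns $(x_i,\pm q_{il})$, $1\le l\le J$. Replace $x_\pm$ by $(x_\pm,q_\pm)$.

The vectors $q$ have disjoint supports in new coordinates, and are chosen so that every pattern has norm $R$. They can be taken rational: clear denominators, and write the required squared norm greedily as a sum of squares. Distinct new patterns have inner product at most $M^2$. Each summand in (1) is therefore at most $\exp(4R-R^2+M^2)$, so all patterns are well stored.

Extend the query by zeros. By symmetry, its components along all $q_{il}$ stay zero. The old coordinates evolve as before, except that the logits of $x_\pm$ are shifted by at most

$$\log(2J)+R^2e^{-K/7}\le K/50.$$

Lemma A1 still applies. At the final step, all patterns other than the correct one have total weight at most $2e^{-K/7}$, so the state enters the correct unit ball. For PSPACE-hardness, take $J=1$.

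For P-hardness, $R$ is polynomial, and we take $J=4R^2$. Let $\omega=\max_{i,l}|q_{il}^T\xi|\le1$. Each pair of opposite copies has weight at most $2/J$. An update with Euclidean error $\eta$ therefore replaces $\omega$ by at most

$$2R^2\omega/J+R\eta=\omega/2+R\eta.$$

Hence $\omega\le2R\eta$ throughout. This changes the unnormalized weights of the old patterns by factors at most $\cosh\omega$, and the logits of $x_\pm$ change by at most $R\eta$. For an inverse-polynomial $\eta$, all of this is within the tolerance of Lemma A1. ∎

### A.4 Arbitrary Basins with Few Patterns

**Proof of Theorem 3.** The first update depends on $r\in\mathbb R^k$ through $N-1$ affine functions. If $N\le k$, it is constant along some line through each point. It then cannot separate a point from a sphere around that point. This proves the lower bound.

For the upper bound, assume that $A_\pm\subset[0,1]^k$ are nonempty. Choose an integer $Q$ with $\sqrt k/Q<\mathrm{dist}(A_+,A_-)$, and put $J=2k+1$.

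• *A table in one number.* For each *round* $g=0,\dots,J-1$, define

$$a_j=Qr_j+1+\frac gJ,\qquad n=(Q+2)^kg+\sum_{j=1}^k(Q+2)^{j-1}\lfloor a_j\rfloor.\tag{4}$$

The integer $n$ identifies the round and the grid cell that contains $r$. Let $b_n=1$ if that cell meets $A_+$, and let $b_n=0$ for all other indices. For $\omega=\frac13+\sum_nb_n2^n$ we have

$$b_n=\lfloor\omega2^{-n}\rfloor-2\lfloor\omega2^{-n-1}\rfloor,$$

and neither argument of the floor is an integer.

Call a round *good* if every $a_j$ has distance at least $1/(4J)$ from the integers. Each coordinate spoils at most one round, so at least $k+1$ rounds are good.

• *Reading the table by counting updates.* Let $S(x)=\exp(-e^{-\mu x})$, which tends to the unit step function as $\mu\to\infty$. Put $P=Q+3+\lceil\omega\rceil$. For $0\le t<JP$, define

$$g=\sum_{i=1}^{J-1}S\big(t-iP+\tfrac12\big),\qquad\tau=t-Pg.$$

In the limit, $g$ is the round and $\tau\in\{0,\dots,P-1\}$ is the time within it. Let $\mathrm{Count}(a,\theta)$ denote a register with the recursion

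$$F(t)=S\big(\tau-\theta-\tfrac32\big)F(t-1)+S(a-\tau+\theta).$$

Suppose that $a$ is a fixed positive non-integer from $\tau=\theta+1$ on. In the limit, the register forgets its past at $\tau=\theta+1$ and then counts the positive integers below $a$. It holds $\lfloor a\rfloor$ once $\tau\ge\theta+a$.

Set $F_j=\mathrm{Count}(a_j,0)$, and compute $n$ by (4) with $F_j$ in place of $\lfloor a_j\rfloor$. Then set

$$F^+=\mathrm{Count}(\omega2^{-n},Q+2),\qquad F^-=\mathrm{Count}(\omega2^{-n-1},Q+2),$$

$$V(t)=S\big(t-\tfrac12\big)V(t-1)+S\big(\tau-P+\tfrac32\big)\,S\big(F^+-2F^--\tfrac12\big),$$

$$u_o(t)=S\big(t-JP+\tfrac32\big)\,\Big(2S\big(V-k-\tfrac12\big)-1\Big).$$

All registers are bounded independently of $\mu$, since they grow by at most one per step. As $\mu\to\infty$, a good round adds $b_n+o(1)$ to $V$. This is uniform in $r$, because the relevant arguments of $S$ stay a fixed distance from zero. Any other round adds a number in $[0,1+o(1)]$.

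The final value of $V$ is thus at least $k+1-o(1)$ on $A_+$ and at most $k+o(1)$ on $A_-$. Fix $\mu$ so large that $|u_o(t)|<1/4$ for $t<JP-1$, and $\pm u_o(JP-1)>3/4$ on $A_\pm$.

• *Passing to a Hopfield network.* Give every subexpression its own variable. The dependency graph has $O(k)$ edges and bounded depth, and its only cycles are self-loops. Put the constants $r_j$ and the counter $t$ on level $0$. Insert copies so that every other edge joins consecutive levels.

This gives a triangular system of size $O(k)$, in which level $l$ holds the values for step $t$ at time $t+l$. Start the variables that depend only on $t$ at their values for step $-l$. Start all other variables above level $0$ at zero. During the start-up, the first factor of $u_o$ keeps the output small, and the registers acquire bounded values that they later forget.

The initial state is affine in $r$. The time horizon is finite and $r$ ranges over a compact set. So all states are bounded, and sufficiently small update errors change $u_o$ by less than $1/12$. Lemmas A2 and A1 now give a network with $O(k)$ patterns and dimensions. ∎

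### A.5 Undecidability

We use the theorem of Davis, Putnam, Robinson and Matiyasevich in the following form (Matiyasevich, 1993). *There is a polynomial $P\in\mathbb Z[n_1,\dots,n_k]$ for which no algorithm decides, given $e\in\mathbb N$, whether $P(e,n_2,\dots,n_k)=0$ has a solution in $\mathbb N=\{0,1,\dots\}$.*

The network will obtain the unknowns as delays between trajectories that leave an unstable fixed point. We write $\hat v=\tanh v$, componentwise.

#### A.5.1 An Exactly Realizable Update

**Lemma A4.** *Let $R$ be a rational polynomial of degree at most $m\ge1$ in each variable. Let $\kappa>0$ be rational, and suppose that the absolute values of the coefficients of $m\kappa R$ sum to at most $1/2$. Let $\lambda_j\in\{16,4,\frac14,\frac1{16}\}$. Then a network with integer patterns and rational $\beta$ has, after a rational diagonal change of coordinates, the update*

$$v_j'=\lambda_j\Big(\hat v_j+\kappa(1-\hat v_j^2)\frac{(\partial_jR)(\hat v)}{1+m\kappa R(\hat v)}\Big).\tag{5}$$

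*Proof.* Expand

$$Z(v)=\big(1+m\kappa R(\hat v)\big)\prod_j\cosh^mv_j=\sum_aw_ae^{a^Tv},$$

where each $a_j$ ranges over $\{-m,-m+2,\dots,m\}$. The coefficients of $\sinh^l\cosh^{m-l}$ are bounded in absolute value by those of $\cosh^m$. Hence all $w_a$ are positive rationals.

Put $\gamma_j=4\sqrt{\lambda_j}$ and $\beta=1/(16m)$. Store the integer pattern $(\gamma_ja_j)_j$ with multiplicity proportional to $w_a$. In the coordinates $v_j=\beta\gamma_j\xi_j$, the update is $v_j'=(\lambda_j/m)\,\partial_j\log Z$, which is (5). ∎

#### A.5.2 Recognizing Integer Delays

Let $\varphi(y)=16\tanh y$, and let $y_*$ be its positive fixed point. Put $g_*=\tanh^2y_*$ and $q(y)=\tanh^2(y)/g_*$. The map $\varphi$ is an increasing bijection of $(0,y_*)$. Its orbits tend geometrically to $y_*$ forwards and to $0$ backwards. For $0<b\le\sigma\le1$, define

$$D_l(b)=\sum_{i\ge0}\big[q(\varphi^i\sigma)^l-q(\varphi^ib)^l\big].$$

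**Lemma A5.** *There are absolute constants $L$ and $C_0$ such that:*

*(a) If $b=\varphi^{-n}\sigma$ with $n\in\mathbb N$, then $|D_l(b)-n|\le C_0\sigma$ for all $1\le l\le L$.*

*(b) For every $b$,*

$$\mathrm{dist}\big(D_1(b),\mathbb N\big)\le C_0\Big(\sigma+\max_{1\le l\le L}|D_l(b)-D_1(b)|\Big).$$

*Proof.* Extending the sums to $i\in\mathbb Z$ changes them by $O(\sigma^2)$, so we work with the extended sums. Choose $n\ge0$ with $\varphi^nb\le\sigma<\varphi^{n+1}b$. The intervals

$$\big[q(\varphi^{i+n}b),\ q(\varphi^i\sigma)\big],\qquad i\in\mathbb Z,$$

are disjoint. Let $I\subset(0,1)$ be their union. Telescoping gives

$$D_l=n+\int_Il\,x^{l-1}\,dx.$$

In case (a), $I$ has measure zero, and the claim follows.

In general, let $\theta$ be the measure of $I$. Then $D_1=n+\theta$ and

$$D_l-D_1=l\int_0^1(1_I-\theta)\,x^{l-1}\,dx.$$

Exchanging $I$ with its complement only changes the sign of $1_I-\theta$. So we may assume $\theta\le1/2$, and it remains to bound $\theta$.

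An absolute constant bounds the number of interval endpoints in $[1/8,7/8]$. The complement of $I$ has measure at least $1/4$ there. It therefore contains an interval of length $2c$, with $c>0$ absolute. The tent function $\pi_0$ of height one on this interval satisfies $\int(1_I-\theta)\pi_0=-c\theta$.

For an absolute $L$, the Bernstein polynomial $\pi$ of degree $L-1$ approximates $\pi_0$ within $c/4$. Its coefficients are bounded by an absolute constant. Since $\int|1_I-\theta|\le2\theta$, we obtain

$$\frac{c\theta}2\le\Big|\int_0^1(1_I-\theta)\,\pi\Big|\le C\max_{1\le l\le L}|D_l-D_1|.\qquad∎$$

Geometric convergence to $y_*$ also gives, after enlarging $C_0$,

$$\sum_{i\ge0}\big(1-q(\varphi^iy)^l\big)\le C_0\big(1-q(y)\big)\qquad\text{for }\tfrac14\le q(y)\le1,\ l\le L.\tag{6}$$

#### A.5.3 Proof of Theorem 4

• *The network.* We use the following coordinates and rates.

| Role | Coordinates | Rate $\lambda$ |
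|---|---|---|
| timers | $y_0,\dots,y_k$ and $y_\infty$ | $16$ |
| trigger and output | $u,\ z$ | $4$ |
| unit | $s$ | $1/4$ |
| counters | $w_{jl}$ for $1\le j\le k$, $1\le l\le L$ | $1/16$ |

Write

$$g_j=\hat y_j^2,\qquad g=\hat y_\infty^2,\qquad\omega_{jl}=\frac{\hat w_{jl}}{\kappa\hat s^2},\qquad\nu_{jl}=\frac{\omega_{jl}}{g^l}.$$

For a large integer $A\ge\max(128,\deg P)$, fixed below, define

$$\psi=1-4P(\nu_{11},\dots,\nu_{k1})^2-A(1+\|\nu\|^2)^A\Big[\sum_{j,l}(\nu_{jl}-\nu_{j1})^2+\sum_{j=0}^k(g-g_j)^2\Big].$$

Let $r\ge3$ be an integer that is at least the degree of $\psi$ in $\nu$. Put

$$R=\hat s^2\sum_{j,l}\hat w_{jl}\,(g_0^l-g_j^l)+\hat z\,\hat u^{2r+2}\,(\kappa\hat s^2g^L)^r\,\psi.$$

This is a polynomial in the hatted variables. Its degree and coefficients are bounded uniformly for $\kappa\le1$. Choose $m$ and then a small rational $\kappa$, and apply Lemma A4.

Let $u_*$ be the positive fixed point of $4\tanh$. Define $\xi^+$ by setting all timers to $y_*$, $u=z=u_*$, and $s=w=0$. The polynomial $R$ vanishes to third order at $s=w=0$. So $\xi^+$ is a fixed point whose Jacobian is diagonal with entries in $(0,1)$. It is attracting and is a strict local minimum of $E$.

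• *The queries.* For a small rational $\sigma_0>0$ that does not depend on $e$, let $\mathcal Q_e$ be the polytope

$$y_0=u=s=\sigma\in[0,\sigma_0],\qquad y_1=16^{-e}\sigma,\qquad 0\le y_j\le\sigma\quad(2\le j\le k),$$

$$y_\infty=1,\qquad w=0,\qquad z=0.$$

We show that $\mathcal Q_e$ meets the basin of $\xi^+$ if and only if $P(e,n_2,\dots,n_k)=0$ is solvable in $\mathbb N$.

The polynomial $R$ is even in every timer and in $u$. A timer that starts at zero therefore stays at zero, and such a query does not converge to $\xi^+$. Assume from now on that all timers start positive. Unless stated otherwise, constants may depend on the network, but not on $e$, the query or the time.

• *Tracking the trajectory.* We claim that $0<s(t)\le3^{-t}\sigma$ and $|\omega(t)|\le2t$ for all $t$.

Assign weight one to $\hat s$ and weight two to each $\hat w_{jl}$. The two parts of $R$ then have weights $4$ and $2r\ge6$. If the claim holds at time $t$, substituting $\hat w=\kappa\hat s^2\omega$ into (5) gives

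$$y'=\varphi(y)\big(1+O(\delta_t)\big)\ \text{ for every timer},\qquad u'=4\hat u\big(1+O(\delta_t)\big),$$

$$s'=\frac s4\big(1+O(\delta_t)\big),\qquad\omega_{jl}'=\omega_{jl}+g_0^l-g_j^l+O(\delta_t).$$

Here $\delta_t=s(t)^2(1+t)^C=O(\sigma^22^{-t})$. The first line uses the evenness of $R$. The last equation uses the relation $1/16=(1/4)^2$ between the rates. For small $\sigma_0$, the claim follows by induction.

Since $0<y\varphi'(y)/\varphi(y)\le1$, the map $\varphi$ does not amplify errors in $\log y$. Also $16^{-e}\sigma=\varphi^{-e}(\sigma)(1+O(\sigma^2))$, uniformly in $e$. Put $b_1=\varphi^{-e}\sigma$, and let $b_j=y_j(0)$ for all other timers. Then $y_j(t)=\varphi^t(b_j)(1+O(\sigma^2))$, and hence

$$\omega_{jl}(t)=g_*^l\sum_{0\le i<t}\big[q(\varphi^i\sigma)^l-q(\varphi^ib_j)^l\big]+O\big(\sigma^2(1+t)\big).\tag{7}$$

Moreover, $g\ge1/2$ at all times, and $|\psi_t|\le C(1+t)^C$. Every coordinate except possibly $z$ converges to its value at $\xi^+$.

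• *The output.* Let $T=\lfloor\log_4(1/\sigma)\rfloor$. We have $s(t)\asymp\sigma4^{-t}$ for all $t$, and $u(t)\asymp\sigma4^t$ for $t\le T$. The coordinate $z$ is bounded, so (5) yields

$$z(t+1)=4\tanh z(t)+\Gamma_t\psi_t,\qquad\Gamma_t>0,\qquad\Gamma_t\asymp\sigma^{4r+2}16^t\quad(t\le T).\tag{8}$$

For $t>T^2$, the forcing $\Gamma_t\psi_t$ is $O(2^{-t})$, which is $o(\sigma^{4r+2})$ as $\sigma\to0$. Since $4\tanh x\ge2x$ on $[0,1]$, we get the following for any fixed $c>0$ and all small $\sigma$:

(∗) If $\pm z(t_0)\ge c\sigma^{4r+2}$ for some $t_0\le T^2$, and $\pm\psi_t\ge0$ for $t_0\le t\le T^2$, then $z(t)\to\pm u_*$.

Call a quantity *negligible* if it is $O(\sigma^c)$ for some fixed $c>0$. It remains negligible when multiplied by a fixed power of $T$.

• *No solution.* Suppose that $\psi_t\ge-1$ at some time $t\le T^2$. We derive a solution.

We have $P(\nu_{11},\dots,\nu_{k1})^2\le1/2$. Every difference in the square bracket of $\psi$ has absolute value at most

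$$\rho=\Big(\frac2{A(1+\|\nu\|^2)^A}\Big)^{1/2}\le\frac18.$$

In particular $g_0\ge3/8$. Since $y_0(t)\le2\cdot16^t\sigma$, this forces $t\ge T/3$, so $g-g_*$ is negligible. Consequently $1-q(\varphi^tb_j)\le2\rho$ for $0\le j\le k$, up to a negligible error. By (6) and (7),

$$|\nu_{jl}-D_l(b_j)|\le4C_0\rho+\text{negligible}.$$

Lemma A5 now provides $n_1=e$ and $n_2,\dots,n_k\in\mathbb N$ with

$$|\nu_{j1}-n_j|\le C_1\rho+\text{negligible},$$

where $C_1$ is absolute. Since $\|\nu\|=O(T^2)$, it follows that

$$|P(n)-P(\nu_{11},\dots,\nu_{k1})|\le C_2(1+\|\nu\|)^{\deg P}\rho+\text{negligible},$$

where $C_2$ depends only on $P$. Fix $A$ so that the first term on the right is at most $1/8$ for every $\nu$. Then fix $\sigma_0$ so that the second term is at most $1/8$ and all earlier smallness conditions hold. We obtain $|P(n)|\le2^{-1/2}+1/4<1$, and hence $P(n)=0$.

If there is no solution, then $\psi_t<-1$ for all $t\le T^2$. By (8), $z(1)\le-c\sigma^{4r+2}$, and (∗) gives $z\to-u_*$. So no query in $\mathcal Q_e$ converges to $\xi^+$.

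• *A solution exists.* Let $P(n)=0$ with $n_1=e$. Choose $y_j(0)=\varphi^{-n_j}\sigma$ for $2\le j\le k$, and let $\sigma\to0$. Constants may now depend on $n$.

All timers exceed $1$ by time $T/2+O(1)$. Put $t_1=\lfloor3T/4\rfloor$. For $t_1\le t\le T^2$, the distances of the timers from $y_*$ are negligible. By (6), (7) and Lemma A5(a), so are all differences $\nu_{jl}-n_j$. Hence $\psi_t\ge1/2$ throughout this range.

From (8) and the polynomial bound on $\psi_t$,

$$|z(t_1)|\le CT^C\sigma^{4r+2}16^{t_1}.$$

For $t_1\le t\le T$ we have $z(t+1)\ge4\min(z(t),0)+\Gamma_t/2$. Therefore

$$z(T+1)\ge\sigma^{4r+2}16^T\big(c-CT^C4^{-(T-t_1)}\big)\ge\sigma^{4r+2}$$

for small $\sigma$. By (∗), $z\to u_*$, so this query converges to $\xi^+$.

The polytope $\mathcal Q_e$ is computable from $e$, and the network does not depend on $e$. This proves Theorem 4. ∎
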